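# A Short Proof of the Convergence Rate of a Jacobi Algorithm for Cooperative Distributed MPC with Decoupled Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of the convergence rate obtained by Groß and Stursberg for Jacobi-type distributed model predictive control (DMPC) with a strictly convex quadratic cost and decoupled convex constraints. A step of one subsystem is compared, term by term, with the step to the centralized optimum. This takes a single expansion of the cost and no optimization of a step size. The original bound is recovered for every choice of the multipliers that appear in it. For one explicit choice, the same inequality removes the factor 1/4 and closes a gap concerning the existence of the multipliers. The optimized weights then follow from the Cauchy–Schwarz inequality.**

## I. INTRODUCTION

In cooperative DMPC, several subsystems minimize a common cost by repeatedly exchanging planned inputs. In the scheme of [1], [2], they optimize their own inputs in parallel, and a weighted average of the proposals becomes the next plan. Only finitely many rounds fit into a sampling interval, so it is important to know how much each round achieves.

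For a strictly convex quadratic cost and decoupled constraints, Groß and Stursberg [3, Theorem 1] bound this progress in terms of the weights, one coupling constant per subsystem, and multipliers that depend on the current iterate. Their proof estimates the linear and quadratic terms of a local step separately by the optimality gap. The second estimate requires a further expansion of the cost at the optimum. The two estimates are then balanced by optimizing the step size. We know of no other proof of this bound, although we could not compare with their later paper on event-based communication [4].

Closely related arguments occur in coordinate descent. Richtárik and Takáč [5] use a trial step towards the optimum, with one step size common to all blocks. In the journal version of their work, this step size makes the quadratic terms cancel, and we borrow that idea. Necoara and Clipici [6] obtain a linear rate for a parallel gradient-type DMPC scheme from a Lyapunov function. Coordinate-dependent trial steps, based on duality gaps, appear in [7]. These rates are not stated in terms of the multipliers and coupling constants of [3].

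Here each subsystem is assigned its own trial step. It is scaled so that its linear and quadratic terms are bounded by the *same* multiple of the corresponding terms of the centralized step. The latter two terms add up to the centralized cost change, so nothing remains to be balanced. Section III contains the complete proof, Section IV treats the weights, and Section V gives two exact examples.

## II. PROBLEM FORMULATION

Let $\mathcal N=\{1,\dots,N_s\}$ index the subsystems of $x_{k+1}=Ax_k+Bu_k$. At time $k$, their common cost is

$$\sum_{l=0}^{N-1}\left(\|x_{k+l|k}\|_Q^2+\|u_{k+l|k}\|_R^2\right)+\|x_{k+N|k}\|_P^2,$$

where $\|x\|_Q^2:=x^TQx$, $Q\succeq0$ and $R,P\succ0$. We fix $k$ and $x_k$, and collect the planned inputs in a vector $\mathbf u$ with one block per subsystem. Eliminating the states (see the Appendix) gives

$$V(\mathbf u)=\mathbf u^TH\mathbf u+x_k^TF\mathbf u+x_k^TCx_k,\qquad H=H^T\succ0. \tag{1}$$

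Throughout, the feasible set is assumed to be a product $\mathbf U=\mathbf U^1\times\dots\times\mathbf U^{N_s}$ of nonempty closed convex sets. This covers both settings of [3]: coupled dynamics with decoupled input constraints, and decoupled dynamics with decoupled input, state and terminal constraints. The minimizer of $V$ on $\mathbf U$ is denoted by $\mathbf u^*$.

### A. Distributed MPC Scheme

Given an iterate $\mathbf u\in\mathbf U$, subsystem $i$ computes

$$\tilde{\mathbf u}^i:=\arg\min\{V(\mathbf v):\ \mathbf v\in\mathbf U,\ \mathbf v\text{ agrees with }\mathbf u\text{ outside block }i\}. \tag{2}$$

The next iterate is

$$\mathbf u^+:=\sum_{i\in\mathcal N}w_i\tilde{\mathbf u}^i\in\mathbf U,\qquad w_i\ge0,\quad\sum_{i\in\mathcal N}w_i=1. \tag{3}$$

The weights may change from one iteration to the next.

## III. CONVERGENCE RATE

Let $V_d(\mathbf u):=V(\mathbf u)-V(\mathbf u^*)$ be the optimality gap and $d:=\mathbf u^*-\mathbf u$ the centralized step. Write $d=\sum_i d^i$, where $d^i$ vanishes outside block $i$, and set

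$$a_i:=-\nabla V(\mathbf u)^Td^i,\qquad a:=\sum_{i\in\mathcal N}a_i=-\nabla V(\mathbf u)^Td.$$

Numbers $\mu_i\ge0$ with $\sum_i\mu_i=1$ are called *multipliers* if

$$a_i\ge\mu_iV_d(\mathbf u)\quad\text{whenever }\mu_i>0. \tag{4}$$

In [3, (10)], this inequality is required for all $i$. Every choice allowed there is therefore allowed here.

To measure the coupling, move block $i$ to the first position and write the resulting matrix $H$ and its Schur complement as

$$\begin{bmatrix}H^i&\bar H_c^i\\(\bar H_c^i)^T&\bar H^i\end{bmatrix},\qquad S^i:=H^i-\bar H_c^i(\bar H^i)^{-1}(\bar H_c^i)^T.$$

A *coupling constant*, denoted by $c_\lambda^i$ in [3], is any $c_i\ge1$ with $c_iS^i\succeq H^i$.

**Proposition 1** *Coupling constants exist, and each of them satisfies*

$$\|d^i\|_H^2\le c_i\|d\|_H^2. \tag{5}$$

*Proof:* If a vector $v$ has $i$-th block $y$ and remaining blocks $z$, completing the square gives

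$$\|v\|_H^2=y^TS^iy+\|z+(\bar H^i)^{-1}(\bar H_c^i)^Ty\|_{\bar H^i}^2.$$

Choosing $z$ so that the last term vanishes shows that $S^i\succ0$, so every sufficiently large $c_i$ qualifies. Taking $v=d$ gives $c_i\|d\|_H^2\ge c_iy^TS^iy\ge y^TH^iy=\|d^i\|_H^2$. ∎

Part (ii) of the following result is Theorem 1 of [3].

**Theorem 1** *In the setting of Section II, let $\mathbf u\in\mathbf U$ and let $c_i$ be coupling constants.*

*(i) If numbers $\lambda_i\in[0,1]$ satisfy $a_i\ge\lambda_ia$ whenever $\lambda_i>0$, then*

$$V_d(\mathbf u^+)\le\Big(1-\sum_{i\in\mathcal N}w_i\frac{\lambda_i^2}{c_i}\Big)V_d(\mathbf u). \tag{6}$$

*(ii) For any multipliers $\mu_i$,*

$$V_d(\mathbf u^+)\le\beta\,V_d(\mathbf u),\qquad\beta=1-\frac14\sum_{i\in\mathcal N}w_i\frac{\mu_i^2}{c_i}, \tag{7}$$

*and $0<\beta<1$ if all weights are positive.*

*Proof:* (i) Since $V$ is quadratic,

$$V(\mathbf u+s)-V(\mathbf u)=\nabla V(\mathbf u)^Ts+\|s\|_H^2. \tag{8}$$

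The point $\mathbf u+(\lambda_i/c_i)d^i$ is feasible in (2), because $\mathbf U^i$ is convex and $0\le\lambda_i/c_i\le1$. Hence

$$\begin{aligned}V(\tilde{\mathbf u}^i)-V(\mathbf u)&\le-\frac{\lambda_i}{c_i}a_i+\frac{\lambda_i^2}{c_i^2}\|d^i\|_H^2\\&\le\frac{\lambda_i^2}{c_i}\left(-a+\|d\|_H^2\right)=-\frac{\lambda_i^2}{c_i}V_d(\mathbf u).\end{aligned} \tag{9}$$

The second inequality uses $\lambda_ia_i\ge\lambda_i^2a$ and (5), and the equality is (8) with $s=d$. By convexity, $V(\mathbf u^+)\le\sum_iw_iV(\tilde{\mathbf u}^i)$, which proves (6).

(ii) On $[0,1]$, the parabola $V(\mathbf u+td)-V(\mathbf u)=-at+\|d\|_H^2t^2$ is smallest at $t=1$. Its slope there, $-a+2\|d\|_H^2=a-2V_d(\mathbf u)$, is thus nonpositive. So $V_d(\mathbf u)\ge a/2$, and by (4), part (i) applies with $\lambda_i=\mu_i/2$. Finally, positive weights give $0<\sum_iw_i\mu_i^2/c_i\le1$. ∎

To obtain a rate at every iterate, one also needs to know that multipliers exist. In [3], this is deduced from the assertion that all $a_i$ are nonnegative, which can fail (see Section V). Under definition (4), there is an explicit choice. For $\mathbf u\ne\mathbf u^*$, put

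$$\sigma:=\sum_{j\in\mathcal N}\max\{a_j,0\},\qquad\nu_i:=\frac{\max\{a_i,0\}}{\sigma}. \tag{10}$$

Here $\sigma\ge a=V_d(\mathbf u)+\|d\|_H^2>0$. Thus $\nu_i\ge0$ and $\sum_i\nu_i=1$, and $\nu_i>0$ implies

$$a_i=\nu_i\sigma\ge\nu_ia\ge\nu_iV_d(\mathbf u).$$

The $\nu_i$ are therefore multipliers, and they can also be used directly as the $\lambda_i$ in (6). For this choice, (7) holds without the factor $1/4$.

## IV. OPTIMIZED WEIGHTS

The setting of Section II remains in force. Let $r:=\sum_i\sqrt{c_i}$.

### A. Time-Invariant Weights

**Theorem 2** *For positive weights and every $\mathbf u\in\mathbf U$,*

$$V_d(\mathbf u^+)\le\bigg(1-\Big(\sum_{i\in\mathcal N}\frac{c_i}{w_i}\Big)^{-1}\bigg)V_d(\mathbf u). \tag{11}$$

*The factor is smallest for $w_i=\sqrt{c_i}/r$. With these weights and a feasible start $\mathbf u_0$, the $p$-th iterate satisfies $V_d(\mathbf u_p)\le(1-r^{-2})^pV_d(\mathbf u_0)$.*

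*Proof:* If $\mathbf u=\mathbf u^*$, then $\mathbf u^+=\mathbf u^*$. Otherwise, (11) follows from (6) with $\lambda_i=\nu_i$ and the Cauchy–Schwarz inequality

$$1=\Big(\sum_i\nu_i\Big)^2\le\Big(\sum_iw_i\frac{\nu_i^2}{c_i}\Big)\Big(\sum_i\frac{c_i}{w_i}\Big). \tag{12}$$

Likewise, $r^2\le(\sum_iw_i)(\sum_ic_i/w_i)=\sum_ic_i/w_i$, with equality for $w_i=\sqrt{c_i}/r$. Iterating (11) gives the last claim. ∎

These are the weights found in [3, Theorem 2], where the guaranteed factor is $1-r^{-2}/4$.

### B. Online Optimization of Weights

**Theorem 3** *Let $\mathbf u\in\mathbf U\setminus\{\mathbf u^*\}$. If the weights in (3) are chosen to minimize $V(\mathbf u^+)$, then*

$$V_d(\mathbf u^+)\le\Big(1-\max_i\frac{\nu_i^2}{c_i}\Big)V_d(\mathbf u)\le(1-r^{-2})V_d(\mathbf u). \tag{13}$$

*Proof:* One available choice puts all weight on an index maximizing $\nu_i^2/c_i$, so (6) gives the first inequality. This maximum is at least the average with weights $\sqrt{c_i}/r$, which is at least $r^{-2}$ by (12). ∎

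### C. Discussion

The proof of Theorem 1 shares three ingredients with [3]: the Schur complement inequality, the trial direction $d^i$, and averaging by convexity. The chain (9) replaces the expansion at the optimum, the separate estimates by $V_d$, and the step-size optimization in [3, (17)–(22)]. Section IV replaces the three systems of KKT conditions used for [3, Theorems 2 and 3].

The proof of (6) does not use the optimality of $\mathbf u^*$, only its feasibility. Optimality enters Theorem 1 through $a\le2V_d(\mathbf u)$, which is equivalent to the growth bound [3, (18)]. Here that inequality serves only to translate (6) into the weaker form (7). Indeed, suppose that $\mathbf u\ne\mathbf u^*$ and that the $\mu_i$ satisfy the original condition of [3]. Then all $a_i\ge0$, so $\nu_i=a_i/a\ge\mu_i/2$. The single bound (6) with $\lambda_i=\nu_i$ is thus at least as strong as every instance of the original theorem.

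In [3, Section IV-D], it is observed that (7) loses a factor of four when only one subsystem $j$ has a nonoptimal input and that subsystem is uncoupled. In this situation $\nu_j=1$ and we may take $c_j=1$, so (13) correctly predicts convergence in one step.

For equal weights, (11) can also be derived from [5] and convexity, since summing (5) bounds the relevant strong convexity parameter from below by $1/\sum_ic_i$. We claim no novelty for that case.

## V. NUMERICAL EXAMPLE

For $0<\rho<1$, consider two scalar blocks with

$$V(\mathbf u)=u_1^2-2\rho u_1u_2+u_2^2,\qquad\mathbf U=[-4,4]^2.$$

Then $\mathbf u^*=0$, and we may take $c_1=c_2=1/(1-\rho^2)$. The MPC problem with $A=0$, $B=I_2$, $x_k=0$, these input bounds and $Q=R=P=\frac12\left[\begin{smallmatrix}1&-\rho\\-\rho&1\end{smallmatrix}\right]$ consists of $N$ independent copies of this example.

First, let $\rho=1/2$ and $\mathbf u=(1,4)$. Then $V_d(\mathbf u)=13$, $a_1=-2$ and $a_2=28$. No $\mu_1\ge0$ satisfies $a_1\ge\mu_1V_d(\mathbf u)$, so multipliers in the sense of [3, (10)] do not exist. Formula (10) above gives $\nu=(0,1)$. For equal weights, $\mathbf u^+=(3/2,9/4)$, and the actual ratio of the gaps is $63/208$. The bound (6) with $\lambda=\nu$ is $5/8$, and the bound (7) with $\mu=\nu$ is $29/32$.

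Second, let $\rho\in(0,1)$ be arbitrary and $\mathbf u=(1,1)$. Now $a_1=a_2=V_d(\mathbf u)=2(1-\rho)$, so $\mu=(1,0)$ is allowed in [3]. Since $\tilde{\mathbf u}^1=(\rho,1)$,

$$\lim_{w_1\to1}\frac{V_d(\mathbf u^+)}{V_d(\mathbf u)}=\frac{1+\rho}{2}=1-\frac{1}{2(1+\rho)}\cdot\frac1{c_1}.$$

Letting $\rho\to1$ shows that the constant $1/4$ in (7) is the best possible if the bound is to hold for all multipliers and weights. The improvement in Section IV depends on choosing the multipliers well.

## VI. CONCLUSIONS AND FUTURE WORKS

For a strictly convex quadratic cost and decoupled convex constraints, the convergence bound of [3] follows from one termwise comparison of a local step with the centralized step. With the explicit multipliers (10), the comparison applies at every feasible nonoptimal iterate and quadruples the decrease guaranteed a priori in [3]. The product structure of the constraints is used to make the trial points feasible. An extension to coupled constraints would need a different decomposition of the centralized step.

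## APPENDIX

### A. Problem Transformation

By linearity of the dynamics, the stacked predicted states have the form $\mathbf Ax_k+\mathbf B\mathbf u$. The cost is therefore $\|\mathbf Ax_k+\mathbf B\mathbf u\|_{\mathbf Q}^2+\|\mathbf u\|_{\mathbf R}^2$. Here $\mathbf Q=\operatorname{blkdiag}(Q,\dots,Q,P)\succeq0$, and $\mathbf R\succ0$ is $\operatorname{blkdiag}(R,\dots,R)$ with rows and columns ordered by subsystem. Expanding gives (1) with $H=\mathbf B^T\mathbf Q\mathbf B+\mathbf R\succ0$, $F=2\mathbf A^T\mathbf Q\mathbf B$ and $C=\mathbf A^T\mathbf Q\mathbf A$.
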